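# Root-n Neyman–Pearson Classification under an Unknown Baseline Shift, without Smoothness or Margin Conditions

Claude

*Autonomous unpublished manuscript*

**Contents**

1. Baseline Shift Affecting Overlap
2. Earlier Weighting Methods
3. Preliminaries
4. Assumptions and Main Theorem
5. Error of the True/False Positive Rate
6. Analysis of the Estimators
7. Finite-Sample Control of the False Positive Rate
8. Lower Bounds
9. Notes on Implementation

## 1 Baseline Shift Affecting Overlap

**Example 1.1.** Let the target covariate be uniform on the two points $(0,\pm1)$, and let the source covariate be uniform on these points and $(3,0)$. Take the risk to be $\varphi(\theta_0^Tx)$ in the source and $\varphi(2+\theta_0^Tx)$ in the target, with $\varphi(v)=1/4$ for $v\le2$ and $\varphi(v)=3/4$ otherwise.

The choices $\theta_0=(1,1)$ and $\theta_0=(1,-1)$ give the same law for the labeled source data, the same target covariates and the same target prevalence. Yet they rank the two target points in opposite orders. The covariate density ratio is at most $3/2$, so ordinary overlap does not help. The baseline shift has in effect moved the target to $(2,\pm1)$, where the source has no mass.

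This paper is built on reading the shift as a translation. We observe i.i.d. source pairs $(X_i,Y_i)$, $i\le n$, with $X_i\sim P$ on $\mathbb R^d$ and $Y_i\in\{0,1\}$. Independently, we observe unlabeled i.i.d. target covariates $X'_1,\dots,X'_m\sim Q$, with empirical measure $Q_m$. Write $\nu g=\int g\,d\nu$. The conditional probabilities of $Y=1$ in the source and the target are

$$\tau(x)=\varphi(\theta_0^Tx),\qquad \eta(x)=\varphi(\Delta_0+\theta_0^Tx).\tag{1.1}$$

The nondecreasing link $\varphi:\mathbb R\to[0,1]$, the shift $\Delta_0\in\mathbb R$ and the direction $\theta_0\in\Theta=\{\theta\in\mathbb R^d:\theta_1=1\}$ are unknown. The prevalence $\pi=Q\eta\in(0,1)$ is known. Let $e_1,\dots,e_d$ be the standard basis and put $f_s(x)=f(x+se_1)$, so that $\eta=\tau_{\Delta_0}$.

A randomized rule $R:\mathbb R^d\to[0,1]$ has

$$\mathrm{TPR}(R)=Q(\eta R)/\pi,\qquad \mathrm{FPR}(R)=Q((1-\eta)R)/(1-\pi).$$

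Let $\mathrm{TPR}^*_\alpha$ be the largest TPR subject to $\mathrm{FPR}\le\alpha$. We measure a family of rules $\hat R_\alpha$ at all levels at once by

$$\mathcal E=\sup_{0<\alpha<1}\max\Big\{(1-\pi)\big|\mathrm{FPR}(\hat R_\alpha)-\alpha\big|,\ \alpha\pi(1-\pi)\big|\mathrm{TPR}(\hat R_\alpha)-\mathrm{TPR}^*_\alpha\big|\Big\}.$$

This problem was posed by Qiu, Zhao and Zheng (QZZ below). Their Theorem 3.1, as proved in Sections S5 and S7 of their Supplement, treats a kernel plug-in rule with $\alpha,d$ fixed and $m\asymp n$. It assumes that the densities and the risk have Lipschitz third derivatives, and its TPR bound also uses margin and detection conditions. Both error bounds are at least of order $h^2+1/(\sqrt n\,h)$ for a bandwidth $h$, so they are no better than $n^{-1/3}$.

We construct different rules and prove the following.

- Under conditions much weaker than those of QZZ, $\mathcal E=O_p(n^{-1/2}+m^{-1/2})$ (Theorem 4.1(b)).
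- For arbitrary covariate laws and every nondecreasing link, $\mathbb E\,\mathcal E\le C(\sqrt{Bd/n}+\sqrt{d/m})$. Here $B$ is the second moment of the density ratio of the translated target to the source. Heavier tails are also covered (Theorem 4.1(a)).
- A data-driven correction of the level gives $\mathrm{FPR}\le\alpha$ with prescribed probability, at every sample size and with no overlap assumption (Theorem 7.1).
- The rate in Theorem 4.1(a) is minimax optimal when $m\gtrsim n$ or $d$ is bounded. Smoothness cannot improve on $n^{-1/2}+m^{-1/2}$ (Theorem 8.1).

Throughout, $C$ is a universal constant that may change from line to line, and $\|\cdot\|$ is the Euclidean norm.

## 2 Earlier Weighting Methods

QZZ adapt the plug-in analysis of Tong (2013), in which uniform errors of nonparametric estimates pass into the final bound. Faster rates are known in neighboring problems. When the conditional risk is the same in both populations, Wang et al. (2022) estimate target error rates at the root-$n$ rate if one of two parametric models is correct. Shi et al. (2026) treat surrogate-derived scores under the same invariance, with rate conditions on nuisance estimates. Cheng et al. (2025) let the risk change through a parametric exponential tilt. Kalan et al. (2026) let both class distributions shift but use labeled target data. None of these settings includes an unknown shift inside an unknown link.

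Our weights follow the discrepancy minimization of Mansour et al. (2009) and the balancing estimators of Kallus (2020) and Hirshberg et al. (2019). Section 1.1 of the last paper explains how comparison with the true density ratio gives a root-$n$ rate for a fixed linear functional. If $\Delta_0$ were known, that argument would be the main step toward Theorem 4.1(a).

With $\Delta_0$ unknown, each candidate shift needs its own weights. These need not vary regularly with the shift, and overlap may fail at every incorrect shift. A union bound over the candidates loses a logarithmic factor. Noisy binary search (Karp and Kleinberg, 2007) needs fresh labels at each query. The new ingredients here are Lemmas 3.3 and 6.1, which handle all candidates with one set of labels and lose only a constant. They combine the maximal inequality of Riesz (1932), reweighting by doubling as in Clarkson (1995), and a minimum distance fit in the spirit of Yatracos (1985).

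## 3 Preliminaries

### 3.1 Optimality of Threshold Rules

We use the Neyman–Pearson lemma in the following form.

**Lemma 3.1.** *Let $\nu$ be a probability measure, let $g(x)=\psi(\theta^Tx)$ with $\psi:\mathbb R\to[0,1]$ nondecreasing, and let $0<\alpha<1$. There is a rule $R=1_{\{\theta^Tx>c\}}+\lambda1_{\{\theta^Tx=c\}}$, with $c\in[-\infty,\infty)$ and $\lambda\in[0,1]$, such that $\nu((1-g)R)=\alpha\nu(1-g)$ and $R$ maximizes $\nu(gR')$ over rules satisfying $\nu((1-g)R')\le\alpha\nu(1-g)$.*

*Proof.* If $\nu(1-g)=0$, take $R\equiv1$. Otherwise let $c$ be an upper $\alpha$-quantile of $\theta^Tx$ under the law proportional to $(1-g)\nu$, and choose $\lambda$ to give equality. Then $u=\psi(c)<1$, since otherwise $(1-g)R\equiv0$. Integrating $(R-R')(g-u)\ge0$ gives

$$(1-u)\,\nu(g(R-R'))\ge u\,\nu((1-g)(R-R'))\ge0.\qquad\square$$

### 3.2 Weighted Vapnik–Chervonenkis Bounds

Let $\sigma=(\sigma_1,\dots,\sigma_n)$ be independent random signs. The next lemma is the standard chaining and symmetrization bound (van der Vaart and Wellner, 1996, Sections 2.2, 2.3 and 2.6).

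**Lemma 3.2.** *Let $\mathcal A$ be a suitably measurable class of sets with VC dimension at most $V$, where $V\ge1$. For fixed points $x_i$ and $a\in\mathbb R^n$,*

$$\mathbb E\sup_{A\in\mathcal A}\Big|\sum_ia_i\sigma_i1_A(x_i)\Big|^2\le CV\|a\|^2.$$

*If $\nu_n$ is the empirical measure of $n$ independent draws from $\nu$, then*

$$\mathbb E\sup_{A\in\mathcal A}|(\nu_n-\nu)(g1_A)|\le C\sqrt{V\,\nu(g^2)/n}.$$

We apply it to intersections of two halfspaces, for which $V\le Cd$ (Blumer et al., 1989). When the normals come from two fixed directions, $V\le C$.

### 3.3 An Averaging Operator

For $k,l\in\{1,\dots,N\}$, in either order, let $[k,l]$ be the set of integers between them, endpoints included. For $\mu\in(0,\infty)^N$ and $x\in[0,\infty)^N$ put

$$(M_\mu x)_k=\max_l\frac{\sum_{j\in[k,l]}\mu_jx_j}{\sum_{j\in[k,l]}\mu_j}.$$

Let $Z$ be a nonnegative random vector with $0<z_k^2:=\mathbb EZ_k^2<\infty$. Its coordinates may be arbitrarily dependent. Start from $\mu^1=(1,\dots,1)$ and run

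$$K=\Big\lceil13\log_2\Big(2\sum_kz_k^2\big/\min_kz_k^2\Big)\Big\rceil$$

rounds. Index $k$ *passes* round $t$ if $\mathbb E(M_{\mu^t}Z)_k^2\le64z_k^2$. Obtain $\mu^{t+1}$ from $\mu^t$ by doubling the weight of every index that fails. Define

$$(\mathcal Mx)_k=\frac1K\sum_{t:\ k\text{ passes round }t}(M_{\mu^t}x)_k.\tag{3.1}$$

This operator depends on $Z$ only through its law.

**Lemma 3.3.**

*(a) Each $(\mathcal Mx)_k$ is a maximum of finitely many linear forms in $x$, whose coefficients are nonnegative and sum to at most one.*

*(b) $\mathbb E(\mathcal MZ)_k\le8z_k$ for every $k$.*

*(c) For all $x,y\ge0$ and all $k,l$, some $j\in[k,l]$ satisfies $x_j+y_j\le2(\mathcal Mx)_k+2(\mathcal My)_l$.*

*Proof.* Parts (a) and (b) follow directly from (3.1) and the definition of passing. For (c), we first prove the classical inequality

$$\sum_k\mu_k(M_\mu x)_k^2\le8\sum_k\mu_kx_k^2.\tag{3.2}$$

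Let $x_k^+$ be the maximum defining $(M_\mu x)_k$, restricted to $l\ge k$. Suppose $x_k^+>\lambda$, and take the first $l\ge k$ for which the average over $[k,l]$ exceeds $\lambda$. Then the average over $[j,l]$ exceeds $\lambda$ for every $j\in[k,l]$. Scanning from left to right, we see that $\{k:x_k^+>\lambda\}$ is a disjoint union of intervals with averages above $\lambda$. Hence

$$\lambda\sum_{x_k^+>\lambda}\mu_k\le\sum_{x_k^+>\lambda}\mu_kx_k.$$

Integrating over $\lambda>0$ gives $\frac12\sum\mu_k(x_k^+)^2\le\sum\mu_kx_kx_k^+$. By Cauchy–Schwarz, $\sum\mu_k(x_k^+)^2\le4\sum\mu_kx_k^2$. Adding the same bound for $l\le k$ proves (3.2).

Now put $W_t=\sum_k\mu_k^tz_k^2$. Taking expectations in (3.2) shows that the indices failing round $t$ contribute at most $W_t/8$ to $W_t$. Thus $W_{t+1}\le9W_t/8$. If $k$ fails $F$ times, then $2^Fz_k^2\le(9/8)^KW_1$, so

$$F\le K\log_2(9/8)+K/13<K/4.$$

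Any two indices $k,l$ therefore pass together in at least $K/2$ rounds. In each such round, averaging over $[k,l]$ gives

$$\min_{j\in[k,l]}(x_j+y_j)\le(M_{\mu^t}x)_k+(M_{\mu^t}y)_l.$$

Summing over these rounds proves (c). □

## 4 Assumptions and Main Theorem

### 4.1 List of Conditions

Model (1.1) is assumed throughout. For rates we use either (C1), or (C2) together with (C3).

**(C1)** The law of $X'+\Delta_0e_1$ has a density $w$ with respect to $P$, and $P(w^p)\le B$ for some $p\in(1,2]$.

**(C2)** $P$ and $Q$ have bounded supports, and $\theta_0^TX'$ has a Lebesgue density bounded by $\Lambda$. The law of $\Delta_0+\theta_0^TX'$ has a density $w_V$ with respect to the law of $\theta_0^TX$, and $\mathbb E\,w_V(\theta_0^TX)^2\le B$.

**(C3)** On some open ball, $P$ dominates a positive multiple of Lebesgue measure and $\tau$ is not constant.

The link may have jumps and flat parts, and it may reach zero or one. Condition (C1) allows discrete and unbounded covariates, and it does not require $\theta_0$ or $\Delta_0$ to be identifiable. Condition (C2) asks for overlap only along the index. Index overlap also holds in Example 1.1, so it cannot be sufficient on its own.

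The assumptions of QZZ imply (C2) and (C3). Their (A2) gives continuous, compactly supported covariate densities. The index densities are then bounded and continuous, and the source index density is positive on their set $\mathcal V_{\theta_0}$. Their (A5) places the compact support of the shifted target index inside that set, so $w_V$ is bounded. The strict monotonicity in their (A3) then gives (C3).

### 4.2 Construction of the Rule

Fix a set $T$ of candidate directions. Either $T=\Theta$ and $d_T=d$, or $T$ is a single point of $\Theta$ and $d_T=1$.

Let $\mathcal H$ consist of the sets $\{\theta^Tx>c\}$ and $\{\theta^Tx\ge c\}$ with $\theta\in T$ and $c\in[-\infty,\infty]$. Let $\mathcal F$ consist of the functions $\psi(\theta^Tx)$ with $\theta\in T$ and $\psi:\mathbb R\to[0,1]$ nondecreasing. Both classes are translation invariant, and every $f\in\mathcal F$ is nondecreasing in $x_1$. All choices below are taken to be measurable.

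**Step 1 (weights).** For $s\in\mathbb R$ and $\gamma\in[0,\infty)^n$ define

$$b(s,\gamma)=\sup_{H,H'\in\mathcal H}\Big|\sum_i\gamma_i1_{H\cap H'}(X_i-se_1)-Q_m(H\cap H')\Big|,$$

$$r(s)=\min_\gamma\big\{b(s,\gamma)+\sqrt{d_T}\,\|\gamma\|\big\}.$$

The minimum is attained, and it is positive because $b(s,0)=1$.

Call two shifts equivalent if $\mathcal H$ picks out the same subsets of the indexed list $(X_1-se_1,\dots,X_n-se_1,X'_1,\dots,X'_m)$. There are finitely many classes, and equivalent shifts have the same function $b(s,\cdot)$. Choose representatives $s_1<\dots<s_N$ and corresponding minimizers $\gamma_1,\dots,\gamma_N$. Put $r_k=r(s_k)$ and $b_k=b(s_k,\gamma_k)\le r_k$.

**Step 2 (averaging).** For $u\in\mathbb R^n$ let

$$\xi_k(u)=r_k+\sup_{H\in\mathcal H}\Big|\sum_i\gamma_{ki}u_i1_H(X_i)\Big|.$$

With the covariates held fixed, build $\mathcal M$ by (3.1) from $Z=\xi(\sigma)$. Steps 1 and 2 use no labels.

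**Step 3 (fit).** For $f\in\mathcal F$ define

$$D_k(f)=\sup_{H\in\mathcal H}\Big|\sum_i\gamma_{ki}Y_i1_H(X_i-s_ke_1)-Q_m(f_{s_k}1_H)\Big|,$$

$$\Gamma(f,k)=r_k+|Q_mf_{s_k}-\pi|+(\mathcal MD(f))_k.$$

Let $(\hat f,\hat k)$ minimize $\Gamma$, with minimum $\hat\Gamma$. Put $\hat\Delta=s_{\hat k}$ and $\hat\eta=\hat f_{\hat\Delta}$. A minimizer exists because $f$ enters only through its values at the points $X'_j+s_ke_1$, and these values range over a finite union of compact polytopes.

**Step 4 (cutoff).** Let $\hat R_\alpha$ be the threshold rule of Lemma 3.1 for $\nu=Q_m$ and $g=\hat\eta$.

The *one-stage rule* uses $T=\Theta$ and all the data. The *two-stage rule* computes the pilot $\tilde\theta$ of Section 6.2 from half of the source sample, then runs Steps 1–4 on the remaining data with $T=\{\tilde\theta\}$. Neither rule uses $B$, $p$ or a bandwidth.

**Theorem 4.1.**

*(a) Under (C1), for all $n,m,d\ge1$, the one-stage rule satisfies*

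$$\mathbb E\,\mathcal E\le C\left\{B^{1/p}\Big(\frac dn\Big)^{1-1/p}+\sqrt{\frac dm}\right\}.$$

*(b) For a fixed model satisfying (C2) and (C3), the two-stage rule satisfies*

$$\mathcal E=O_p(n^{-1/2}+m^{-1/2})$$

*as $n,m\to\infty$ at any relative speed. This remains true if $\varphi$ is monotone in an unknown direction.*

In particular, under the assumptions of QZZ, both $|\mathrm{FPR}(\hat R_\alpha)-\alpha|$ and $|\mathrm{TPR}(\hat R_\alpha)-\mathrm{TPR}^*_\alpha|$ are $O_p(n^{-1/2})$.

## 5 Error of the True/False Positive Rate

Only integrals of $\hat\eta$ over halfspaces need to be accurate. Let $\mathcal H_0$ be defined like $\mathcal H$ with $T\cup\{\theta_0\}$ in place of $T$, and set

$$U=\max_{g\in\{\eta,1-\eta\}}\sup_{H\in\mathcal H_0}|(Q_m-Q)(g1_H)|,\qquad \varepsilon=U+\sup_{H\in\mathcal H_0}|Q_m((\hat\eta-\eta)1_H)|.$$

Lemma 3.2 gives $\mathbb EU\le C\sqrt{d_T/m}$. In place of margin and detection conditions we use convexity of the set of rules, as do Rigollet and Tong (2011).

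**Proposition 5.1.** $\mathcal E\le2\varepsilon$.

*Proof.* Fix $\alpha$, write $\hat R=\hat R_\alpha$, and let $R^*$ be the rule of Lemma 3.1 for $(Q,\eta)$. Each $R\in\{\hat R,R^*,1\}$ is a convex combination of indicators from $\mathcal H_0$. Therefore

$$|Q_m(\hat\eta R)-Q(\eta R)|\le\varepsilon,\qquad|Q_m((1-\hat\eta)R)-Q((1-\eta)R)|\le\varepsilon.$$

Since $Q_m((1-\hat\eta)\hat R)=\alpha Q_m(1-\hat\eta)$, we obtain

$$|\mathrm{FPR}(\hat R)-\alpha|\le a:=2\varepsilon/(1-\pi).$$

The rule $\hat R/(1+a/\alpha)$ thus has FPR at most $\alpha$, which gives $\mathrm{TPR}(\hat R)\le\mathrm{TPR}^*_\alpha+a/\alpha$.

For the reverse bound let $\lambda=(1-a/\alpha)_+$. If $\lambda>0$, then

$$Q_m((1-\hat\eta)\lambda R^*)\le\lambda\alpha(1-\pi)+\varepsilon=\alpha(1-\pi)-\varepsilon\le\alpha Q_m(1-\hat\eta).$$

So $\lambda R^*$ is feasible in Step 4, as it also is when $\lambda=0$. Optimality of $\hat R$ in that step yields

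$$\pi\mathrm{TPR}(\hat R)\ge\lambda Q_m(\hat\eta R^*)-\varepsilon\ge\lambda\pi\mathrm{TPR}^*_\alpha-2\varepsilon.$$

Hence $|\mathrm{TPR}(\hat R)-\mathrm{TPR}^*_\alpha|\le a/\alpha+2\varepsilon/\pi\le2\varepsilon/\{\alpha\pi(1-\pi)\}$. □

## 6 Analysis of the Estimators

### 6.1 Estimated Target Risk

Write $\|g\|_m=\sup_{H\in\mathcal H}|Q_m(g1_H)|$. Let $\mathbb E_*$ and $\mathbb P_*$ be conditional on all covariates, and put $\zeta_i=Y_i-\tau(X_i)$.

Every $f\in\mathcal F$ satisfies $f_s=\int_0^11_{\{f_s>t\}}\,dt$ with $\{f_s>t\}\in\mathcal H$. Since $f(X_i)=f_s(X_i-se_1)$, it follows that

$$\Big|\sum_i\gamma_if(X_i)1_H(X_i-se_1)-Q_m(f_s1_H)\Big|\le b(s,\gamma)\qquad(f\in\mathcal F,\ H\in\mathcal H).\tag{6.1}$$

The first lemma compares two fitted risks that have nearly the same prevalence. It suffices that they agree at one intermediate shift, and $\mathcal M$ supplies such a shift.

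**Lemma 6.1.** *Let $f,g\in\mathcal F$ and $s,s'\in\mathbb R$. If $s_k$ and $s_l$ lie in the closed interval between $s$ and $s'$, then*

$$\|f_s-g_{s'}\|_m\le|Q_m(f_s-g_{s'})|+4(\mathcal MD(f))_k+4(\mathcal MD(g))_l.$$

*Proof.* By symmetry assume $s\le s'$. Lemma 3.3(c) gives $j$ such that $t=s_j\in[s,s']$ and

$$\|f_t-g_t\|_m\le D_j(f)+D_j(g)\le2(\mathcal MD(f))_k+2(\mathcal MD(g))_l.$$

Write $g_{s'}-f_s=G+(g_t-f_t)$, where $G=(g_{s'}-g_t)+(f_t-f_s)$. Monotonicity in $x_1$ gives $G\ge0$. As $\mathbb R^d\in\mathcal H$,

$$\|G\|_m=Q_mG\le|Q_m(g_{s'}-f_s)|+\|f_t-g_t\|_m.$$

The triangle inequality finishes the proof. □

**Lemma 6.2.** *For each $k$ and $t>0$,*

$$\mathbb E_*(\mathcal M\xi(\zeta))_k\le Cr_k,\qquad\mathbb P_*\Big\{(\mathcal M\xi(\zeta))_k>Cr_k\big(1+\sqrt{t/d_T}\big)\Big\}\le\exp(-t).$$

*Proof.* The function $F(u)=(\mathcal M\xi(u))_k$ is convex by Lemma 3.3(a). Let $\tilde Y$ be a conditionally independent copy of the label vector. Then

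$$\mathbb E_*F(\zeta)\le\mathbb E_*F(Y-\tilde Y)=\mathbb E_*F\big((\sigma_i|Y_i-\tilde Y_i|)_i\big)\le\mathbb E_*F(\sigma)\le Cr_k.$$

The first two inequalities are Jensen's, the second using $|Y_i-\tilde Y_i|\in\{0,1\}$. The last follows from Lemma 3.3(b), because Lemma 3.2 gives $z_k\le r_k+C\sqrt{d_T}\|\gamma_k\|\le Cr_k$.

Each $\xi_j$ is Lipschitz with constant $\|\gamma_j\|\le r_j/\sqrt{d_T}$. Put $\mathbf r=(r_j)_j$ and note that $\mathbf r\le\xi(\sigma)$. By Lemma 3.3(a), $F$ is Lipschitz with constant

$$(\mathcal M\mathbf r)_k/\sqrt{d_T}\le\mathbb E_*F(\sigma)/\sqrt{d_T}\le Cr_k/\sqrt{d_T}.$$

A convex $L$-Lipschitz function of independent $[0,1]$-valued variables exceeds its mean by more than $L\sqrt{2t}$ with probability at most $\exp(-t)$ (Boucheron et al., 2013, Theorem 6.10). Apply this to $F(\zeta)$ as a function of the labels. □

**Proposition 6.1.** *Let $f\in\mathcal F$ be fixed, and let $\kappa\ge0$ depend only on the covariates. Suppose that $Q_m|f_{\Delta_0}-\eta|\le\kappa$ and that, for all $j$ and $H\in\mathcal H$,*

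$$\Big|\sum_i\gamma_{ji}\tau(X_i)1_H(X_i-s_je_1)-Q_m(f_{s_j}1_H)\Big|\le b_j+\kappa.\tag{6.2}$$

*Then $\mathbb E_*\big[\hat\Gamma+\|\hat\eta-\eta\|_m\big]\le C\{r(\Delta_0)+\kappa+U\}$.*

*Proof.* Let $s_k$ represent the class of $\Delta_0$, so that $r_k=r(\Delta_0)$. The index $k$ depends only on the covariates. By (6.1), both $Q_mf_{s_k}$ and $Q_mf_{\Delta_0}$ are within $b_k$ of $\sum_i\gamma_{ki}f(X_i)$. The function $f_{s_k}-f_{\Delta_0}$ has constant sign, so

$$Q_m|f_{s_k}-\eta|\le2r_k+\kappa.\tag{6.3}$$

By (6.2) and translation invariance of $\mathcal H$, we have $D_j(f)\le\kappa+\xi_j(\zeta)$ for all $j$. Also $|Q_m\eta-\pi|\le U$. Lemma 3.3(a) and (6.3) now give

$$\hat\Gamma\le\Gamma(f,k)\le3r_k+2\kappa+U+(\mathcal M\xi(\zeta))_k.$$

Lemma 6.1, with $g=\hat f$, $s=s_k$, $s'=\hat\Delta$ and $l=\hat k$, gives

$$\|f_{s_k}-\hat\eta\|_m\le4\Gamma(f,k)+4\hat\Gamma\le8\Gamma(f,k).$$

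Combine these bounds with (6.3) and Lemma 6.2. □

### 6.2 Pilot Index

For the two-stage rule we need a root-$n$ direction without smoothness. We use a weighted average derivative (cf. Powell et al., 1989), estimated by balancing. In this subsection $n$ is the size of the pilot sample, and $\varphi$ may be monotone in either direction.

Enumerate the open balls with rational centers and radii as $O_1,O_2,\dots$. Let $\chi_\ell$ be a smooth function that is positive on $O_\ell$ and zero elsewhere, and put $a_\ell=-\int\tau\nabla\chi_\ell\,dx$. For $\ell\le n$ and $j\le d$, let

$$\omega_{\ell j}=\min_{\beta\in\mathbb R^n}\Big\{\sup_H\Big|\sum_i\beta_i1_H(X_i)+\int_H\partial_j\chi_\ell\,dx\Big|+\|\beta\|\Big\}>0,$$

where $H$ ranges over all halfspaces and $\mathbb R^d$. With a minimizing $\beta$, set $\hat a_{\ell j}=\sum_i\beta_iY_i$. Put $\omega_\ell^2=\sum_j\omega_{\ell j}^2$.

Let $\hat\ell$ attain $S=\max_{\ell\le n}|\hat a_{\ell1}|/(\ell\omega_\ell)$. Define $\tilde\theta=\hat a_{\hat\ell}/\hat a_{\hat\ell1}$, or $\tilde\theta=e_1$ if $S=0$. If $\hat a_{\hat\ell1}<0$, the two-stage rule replaces every covariate $x$ by $-x$ before Step 1.

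**Proposition 6.2.** *Under (C3), $\|\tilde\theta-\theta_0\|=O_p(n^{-1/2})$. With probability tending to one, the sign of $\hat a_{\hat\ell1}$ gives the direction of monotonicity of $\varphi$.*

*Proof.* The function $\tau$ is constant along each direction $e_j-\theta_{0j}e_1$, so $a_\ell=a_{\ell1}\theta_0$. Write $\theta_0=(1,\vartheta)$. Stieltjes integration by parts gives

$$a_{\ell1}=\iint\chi_\ell(v-\vartheta^Tz,z)\,dz\,d\varphi(v).$$

So $a_{\ell1}$, when nonzero, has the sign of $d\varphi$. The ball in (C3) contains a point whose index lies in the support of $d\varphi$. Choose $O_{\ell_0}$ inside that ball and containing that point. Then $a_{\ell_01}\ne0$.

By (C3), the signed measure $-\partial_j\chi_{\ell_0}\,dx$ has a bounded density $g$ with respect to $P$. Taking $\beta_i=g(X_i)/n$ and using Lemma 3.2 shows that $\omega_{\ell_0}=O_p(n^{-1/2})$.

The level sets of $\tau$ are halfspaces, so the supremum in the definition of $\omega_{\ell j}$ bounds the conditional bias of $\hat a_{\ell j}$. The conditional variance is at most $\|\beta\|^2$. Hence $\mathbb E_*\|\hat a_\ell-a_\ell\|^2\le\omega_\ell^2$. It follows that $1/S=O_p(n^{-1/2})$, and that

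$$W=\max_{\ell\le n}\frac{\|\hat a_\ell-a_\ell\|}{\ell\omega_\ell}\qquad\text{satisfies}\qquad\mathbb EW^2\le\sum_\ell\ell^{-2}<2.$$

When $S>0$, at $\ell=\hat\ell$ we have

$$\|\tilde\theta-\theta_0\|=\frac{\|(\hat a_\ell-a_\ell)-(\hat a_{\ell1}-a_{\ell1})\theta_0\|}{|\hat a_{\ell1}|}\le(1+\|\theta_0\|)\frac WS.$$

Finally, $\hat a_{\hat\ell1}$ and $a_{\hat\ell1}$ have the same nonzero sign on the event $W<S$, whose probability tends to one. □

### 6.3 Proof of Theorem 4.1

*Proof of (a).* Here $\mathcal H_0=\mathcal H$. By (6.1), Proposition 6.1 applies with $f=\tau$ and $\kappa=0$. With Proposition 5.1 it gives

$$\mathbb E\,\mathcal E+\mathbb E\hat\Gamma\le C\big\{\mathbb E\,r(\Delta_0)+\sqrt{d/m}\big\}.\tag{6.4}$$

Let $\lambda=(Bn/d)^{1/p}$ and $g=w1_{\{w\le\lambda\}}$, and try the weights $\gamma_i=g(X_i)/n$. By the definition of $w$, we have $\mathbb E[w(X)1_A(X-\Delta_0e_1)]=Q(A)$. Moreover, $P(w-g)\le B\lambda^{1-p}$ and $P(g^2)\le B\lambda^{2-p}$. Lemma 3.2 therefore yields

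$$\mathbb E\,r(\Delta_0)\le B\lambda^{1-p}+C\sqrt{B\lambda^{2-p}d/n}+C\sqrt{d/m}.\tag{6.5}$$

Both $B\lambda^{1-p}$ and the first square root equal $B^{1/p}(d/n)^{1-1/p}$. □

*Proof of (b).* Changing the sign of the covariates replaces $\varphi(v)$ by $\varphi(-v)$ and $\Delta_0$ by $-\Delta_0$, and it preserves (C2). By Proposition 6.2 we may therefore condition on the pilot sample and assume that the link is nondecreasing.

Let $h$ be the supremum of $|(\tilde\theta-\theta_0)^Tx|$ over the supports of $P$ and $Q$. Then $h=O_p(n^{-1/2})$. Since $\tilde\theta_1=\theta_{01}$, the same $h$ works on all translates of these supports along $e_1$. Set

$$f(x)=\varphi(\tilde\theta^Tx),\qquad\kappa=\sup_cQ_m\{|\theta_0^Tx-c|\le2h\}.$$

Lemma 3.2 gives $\mathbb E\kappa\le4\Lambda h+C/\sqrt m$.

On the supports and their translates, for every $s$,

$$\tau_{s-2h}\le f_{s-h}\le\tau_s\le f_{s+h}\le\tau_{s+2h}.$$

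Each set $\{\tau_{s+2h}>t\}\setminus\{\tau_{s-2h}>t\}$ lies in a slab $\{|\theta_0^Tx-c|\le2h\}$. Integrating over $t$ gives $Q_m(f_{s+h}-f_{s-h})\le\kappa$. In particular, $Q_m|f_{\Delta_0}-\eta|\le\kappa$.

The weights are nonnegative, so the sum in (6.2) lies between the corresponding sums for $f_{-h}$ and $f_h$. Applying (6.1) to these two functions proves (6.2). Thus Proposition 6.1 applies. A halfspace with direction $\theta_0$ differs from its counterpart with direction $\tilde\theta$ by $Q_m$-mass at most $\kappa$, so $\varepsilon\le U+\kappa+\|\hat\eta-\eta\|_m$.

It remains to bound $r(\Delta_0)$. Let $P'$ be the law of $X-\Delta_0e_1$ when $X$ has density $w_V(\theta_0^Tx)$ with respect to $P$. The index $\theta_0^Tx$ has the same law under $P'$ and $Q$. For $H\in\mathcal H$ with cutoff $c$, both $P'(H)$ and $Q(H)$ therefore lie between $Q\{\theta_0^Tx>c+h\}$ and $Q\{\theta_0^Tx\ge c-h\}$. They differ by at most $2\Lambda h$.

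Here $\mathcal H$ is closed under intersection. The weights $\gamma_i=w_V(\theta_0^TX_i)/n'$, where $n'\asymp n$ is the size of the second half, give

$$\mathbb E\,r(\Delta_0)\le2\Lambda h+C\big(\sqrt{B/n'}+1/\sqrt m\big).$$

Propositions 5.1 and 6.1 now yield

$$\mathbb E[\mathcal E\mid\text{pilot}]\le C\big(\Lambda h+\sqrt{B/n'}+1/\sqrt m\big),$$

and the claim follows from Markov's inequality. □

## 7 Finite-Sample Control of the False Positive Rate

The one-stage rule can bound its own error. Put $\rho=\sqrt{d/n}+\sqrt{d/m}$, and let $J$ be the least positive integer with $r_{\hat k}\le2^J\rho$. For $\delta\in(0,1)$ define

$$\hat{\mathcal E}=C_*\Big\{\hat\Gamma+2^J\rho\sqrt{1+d^{-1}\log(J/\delta)}\Big\},\qquad\alpha'=\alpha-\frac{\hat{\mathcal E}}{1-\pi}.$$

Let $R^\dagger=\hat R_{\alpha'}$ if $\alpha'>0$, and $R^\dagger\equiv0$ otherwise.

**Theorem 7.1.** *There is a universal $C_*$ such that, for all $n,m$ and every model (1.1), with probability at least $1-\delta$,*

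$$\mathcal E\le\hat{\mathcal E}\qquad\text{and}\qquad\mathrm{FPR}(R^\dagger)\le\alpha.$$

*If (C1) holds with $p=2$ and $B,\alpha,\pi,\delta$ are fixed, then $(\mathrm{TPR}^*_\alpha-\mathrm{TPR}(R^\dagger))_+=O_p(\rho)$ as $\rho\to0$.*

*Proof.* For $j\ge1$, consider the indices $k$ with $r_k\le2^j\rho$. Let $k_j^+$ be the first of them with $s_k\ge\Delta_0$, and $k_j^-$ the last with $s_k\le\Delta_0$, when these exist. They depend only on the covariates.

By (6.1), $D(\tau)\le\xi(\zeta)$. Apply Lemma 6.2 at each $k_j^\pm$ with $t=\log(8j^2/\delta)$. With probability at least $1-\delta/2$, all these indices satisfy

$$(\mathcal MD(\tau))_{k_j^\pm}\le C2^j\rho\sqrt{1+d^{-1}\log(j/\delta)}.$$

By the bounded differences inequality, $U\le C\rho\sqrt{1+d^{-1}\log(1/\delta)}$ with probability at least $1-\delta/2$.

Since $r_{\hat k}\le2^J\rho$, at least one $k\in\{k_J^+,k_J^-\}$ exists and has $s_k$ between $\Delta_0$ and $\hat\Delta$. Lemma 6.1 gives

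$$\|\eta-\hat\eta\|_m\le U+4\hat\Gamma+4(\mathcal MD(\tau))_k.$$

By Proposition 5.1, $\mathcal E\le\hat{\mathcal E}$ on the two events above, provided $C_*$ is large enough. As $\mathcal E$ covers all levels, it covers the random level $\alpha'$. Hence $\mathrm{FPR}(R^\dagger)\le\alpha$.

For the last claim, (6.4) and (6.5) give $r_{\hat k}\le\hat\Gamma=O_p(\rho)$. Thus $J=O_p(1)$ and $\alpha-\alpha'=O_p(\rho)$. Rescaling an optimal rule shows that $\mathrm{TPR}^*_{\alpha'}\ge(\alpha'/\alpha)\mathrm{TPR}^*_\alpha$. Theorem 4.1(a) completes the proof. □

## 8 Lower Bounds

The lower bounds hold at a single level and for the weaker, one-sided loss

$$L(R)=(\mathrm{FPR}(R)-\alpha)_++(\mathrm{TPR}^*_\alpha-\mathrm{TPR}(R))_+.$$

It satisfies $L(\hat R_\alpha)\le2\mathcal E/\{\alpha\pi(1-\pi)\}$.

**Theorem 8.1.** *Fix $\alpha,\pi\in(0,1)$.*

*(a) There is $c=c(\alpha,\pi)>0$ such that, for all $n,m\ge1$, $d\ge2$, $B\ge2$ and $p\in(1,2]$,*

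$$\inf_{\hat R}\sup\mathbb EL(\hat R)\ge c\min\Big\{1,\ B^{1/p}(d/n)^{1-1/p}+m^{-1/2}\Big\}.$$

*The supremum is over models (1.1) with prevalence $\pi$ that satisfy (C1).*

*(b) Fix a model with prevalence $\pi$ in which $V=\Delta_0+\theta_0^Tx$ has no atoms under $Q$, and $\varphi$ is continuously differentiable with $\varphi'>0$. There are $g_1,g_2\in C_c^\infty(\mathbb R)$ and $c>0$ with the following property. For all $n,m$, every $\hat R$ satisfies*

$$\mathbb P\{L(\hat R)\ge c(n^{-1/2}+m^{-1/2})\}\ge1/4$$

*under at least one of three models with prevalence $\pi$: the fixed model, the model with link $\varphi+g_1/\sqrt n$, and the model with target law $(1+g_2(V)/\sqrt m)Q$.*

*Proof of (b).* Let $R^*$ be the optimal threshold rule in the fixed model, and let $u\in(0,1)$ be the value of $\eta$ at its cutoff. For every rule $R$,

$$0\le Q(|\eta-u||R^*-R|)=(1-u)\pi\{\mathrm{TPR}^*_\alpha-\mathrm{TPR}(R)\}+u(1-\pi)\{\mathrm{FPR}(R)-\alpha\}\le L(R).$$

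This has two consequences. First, $\mathrm{FPR}(R)\ge\alpha-L(R)/\{u(1-\pi)\}$. Second, because $Q\{\eta=u\}=0$, we have $Q|R-R^*|\to0$ whenever $L(R)\to0$.

The functions $1,R^*$ are linearly independent in $L^2(Q)$. So are $1,\eta,(1-\eta)R^*$, as one sees by first restricting to $\{R^*=0\}$. All are functions of $V$. We can thus choose $G_1,G_2\in C_c^\infty(\mathbb R)$ such that, evaluated at $V$,

$$QG_1=0,\quad Q(G_1R^*)=-1,\qquad QG_2=Q(\eta G_2)=0,\quad Q((1-\eta)G_2R^*)=1.$$

For small $t>0$, each of the changes $\varphi\mapsto\varphi+tG_1$ and $Q\mapsto(1+tG_2)Q$ gives a valid model with prevalence $\pi$. In either case the new false positive rate is

$$\mathrm{FPR}_t(R)=\mathrm{FPR}(R)+\frac{t\,Q(GR)}{1-\pi}$$

for a bounded function $G$ with $Q(GR^*)=1$.

Let $c_1=u(1-\pi)/4$. There is $t_0>0$ such that, for $t\le t_0$, the inequality $L(R)<c_1t$ forces $Q(GR)\ge1/2$. It then forces $\mathrm{FPR}_t(R)-\alpha\ge t/4\ge c_1t$. So no rule has loss below $c_1t$ in both the fixed and the perturbed model.

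The Kullback–Leibler divergences between the data laws are $O(nt^2)$ for the first perturbation and $O(mt^2)$ for the second. Take $t=t_0/\sqrt n$ and $t=t_0/\sqrt m$ respectively. After decreasing $t_0$, Pinsker's inequality bounds each total variation distance by $1/2$. In each pair, one model then has $\mathbb P\{L(\hat R)\ge c_1t\}\ge1/4$. Put $g_i=t_0G_i$ and use the pair with the larger $t$. □

*Proof of (a).* For the term $m^{-1/2}$, use the second perturbation above. Take $P=Q$ to be the standard normal law on the first coordinate axis, $\Delta_0=0$, and a translated logistic link with prevalence $\pi$. For small $t_0$ we have $P(w^p)\le2$, and the constants depend only on $\alpha$ and $\pi$.

For the other term let $k=d-1$ and

$$q=\min\big\{\alpha,\ 1-\alpha,\ (B/2)^{1/p}(k/(2n))^{1-1/p}\big\},\qquad q'=\min\{q,\ k/(2n)\}.$$

Let $Q$ put mass $q/(2k)$ on each of $\pm e_2,\dots,\pm e_d$ and the rest at the origin. Define $P$ in the same way with $q'$. Take

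$$\Delta_0=0,\qquad\theta_0=(1,\sigma_2,\dots,\sigma_d),\qquad\varphi(v)=\pi+\pi(1-\pi)\operatorname{sign}(v),$$

with independent random signs $\sigma_j$ and $\operatorname{sign}(0)=0$. The prevalence is $\pi$. Either $P=Q$, or $P(w^p)\le1+q^p(q')^{1-p}\le1+B/2\le B$. So (C1) holds.

In this model $\mathrm{TPR}(R)-\mathrm{FPR}(R)=Q(\operatorname{sign}(\theta_0^Tx)R)$. Consider the rule equal to $1$ at positive indices, $0$ at negative indices and $\lambda$ at the origin. Its FPR is $q(1-\pi)/2+\lambda(1-q)$, which equals $\alpha$ for some $\lambda\in[0,1]$. Hence $\mathrm{TPR}^*_\alpha\ge\alpha+q/2$, and

$$L(\hat R)\ge\frac q{2k}\sum_{j=2}^d\big[1-\sigma_j\{\hat R(e_j)-\hat R(-e_j)\}\big].$$

Every bracket is nonnegative. With probability $(1-q'/k)^n\ge1/2$, no source covariate equals $\pm e_j$. On that event $\sigma_j$ is independent of the data, so the $j$th bracket has conditional mean one. The Bayes risk is therefore at least $q/4$. Combining the two bounds proves (a). □

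**Remark.** Since $L\le2$, Theorems 4.1(a) and 8.1(a) determine the minimax risk up to constants when $m\gtrsim n$, jointly in $n$, $d$, $B$ and $p$. This includes the regime $m\asymp n$ of QZZ. They also determine it for all $n,m$ when $d$ is bounded. When $d$ grows and $m\ll n$, the gap between $m^{-1/2}$ and $\sqrt{d/m}$ is not closed here.

## 9 Notes on Implementation

The prevalence enters Steps 1–4 only through $\Gamma$. If a value $\tilde\pi$ is supplied instead of $\pi$, the proof of Proposition 6.1 shows that the bounds of Theorem 4.1 increase by at most $C|\tilde\pi-\pi|$.

Step 1 is a convex program for each shift. Step 3 is a linear program for each shift and each ordering of the points. The number of orderings for the one-stage rule can grow exponentially with $d$, whereas the two-stage rule has only one. The proofs assume that the expectations over random signs in Step 2 are evaluated exactly, and we make no claim about running time. The upper bounds concern the rules of Section 4.2. They do not assert that the kernel rule of QZZ attains these rates.

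## References

Blumer, A., A. Ehrenfeucht, D. Haussler, and M. K. Warmuth (1989). Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM 36*(4), 929–965.

Boucheron, S., G. Lugosi, and P. Massart (2013). *Concentration Inequalities*. Oxford University Press.

Cheng, M., S. Maity, Q. Tian, and P. Li (2025). Transfer learning under group-label shift: A semiparametric exponential tilting approach. arXiv:2509.22268.

Clarkson, K. L. (1995). Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM 42*(2), 488–499.

Hirshberg, D. A., A. Maleki, and J. Zubizarreta (2019). Minimax linear estimation of the retargeted mean. arXiv:1901.10296.

Kalan, M. M., Y. Deng, E. J. Neugut, and S. Kpotufe (2026). Neyman–Pearson classification under both null and alternative distributions shift. *International Conference on Learning Representations*. arXiv:2511.06641.

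Kallus, N. (2020). Generalized optimal matching methods for causal inference. *Journal of Machine Learning Research 21*(62), 1–54.

Karp, R. M. and R. Kleinberg (2007). Noisy binary search and its applications. *ACM–SIAM Symposium on Discrete Algorithms*.

Mansour, Y., M. Mohri, and A. Rostamizadeh (2009). Domain adaptation: Learning bounds and algorithms. *Conference on Learning Theory*.

Powell, J. L., J. H. Stock, and T. M. Stoker (1989). Semiparametric estimation of index coefficients. *Econometrica 57*(6), 1403–1430.

Qiu, J., Y.-Q. Zhao, and Y. Zheng. Shift-adjusted Neyman–Pearson classifiers via single index modeling (SACSIM), with Supplementary Materials.

Riesz, F. (1932). Sur un théorème de maximum de MM. Hardy et Littlewood. *Journal of the London Mathematical Society 7*, 10–13.

Rigollet, P. and X. Tong (2011). Neyman–Pearson classification, convexity and stochastic constraints. *Journal of Machine Learning Research 12*, 2831–2855.

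Shi, L., M. Liu, and D. Zhou (2026). Inferential evaluation of surrogate-derived models under covariate shift. arXiv:2608.15783.

Tong, X. (2013). A plug-in approach to Neyman–Pearson classification. *Journal of Machine Learning Research 14*, 3011–3040.

van der Vaart, A. W. and J. A. Wellner (1996). *Weak Convergence and Empirical Processes*. Springer.

Wang, L., X. Wang, K. P. Liao, and T. Cai (2022). Semi-supervised transfer learning for evaluation of model classification performance. arXiv:2208.07927.

Yatracos, Y. G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *The Annals of Statistics 13*(2), 768–774.
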